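\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{openproblem}[theorem]{Open Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\OPT}{\mathrm{OPT}_{\mathrm{dyn}}}
\newcommand{\norm}[1]{\lVert #1\rVert_2}

\title{Product-Aware Rounding from Orthogonality Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing up/down roundings to preserve a matrix product is a binary
least-squares problem. Sao, Miniskar, Valero-Lara, Teranishi, and Seal showed
that a deterministic polynomial-time algorithm comes within $rR^2/4$ of the
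relaxed optimum, where $r$ is the rank of the step-weighted block and $R$ is
its largest row norm. Their proof, like its classical predecessors, has two
stages: linear dependence leaves at most $r$ fractional coordinates, and an
averaging argument rounds them.

We prove the same guarantee with neither stage. Round any one fractional
coordinate to nearest, minimize again over the other fractional coordinates,
and repeat. A least-squares residual is orthogonal to the fractional rows.
Hence a round costs at most $R^2/4$, and it costs nothing unless the span of
those rows shrinks, which happens at most $r$ times. The argument uses so
little about the minimizers that it also yields the exact bound in strongly
polynomial time, with no quadratic-programming solver.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When one entry of a row is rounded, the unrounded entries can often repair the
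product. Take the row $(0.4,\,0.4,\,0.4)$ and the column $(1,1,1)^\top$, whose
product is $1.2$. Rounding all three entries to nearest gives $0$. Instead,
round the first entry and adjust the others, obtaining $(0,\,0.6,\,0.6)$. Round
the second and adjust again, obtaining $(0,\,1,\,0.2)$. The product is still
$1.2$. Only the last rounding goes unrepaired, and it leaves error $-0.2$.

The main theorem of Sao et al.\ \cite{sao}, their \emph{dynamic additive
approximation}, bounds the cost of rounding against a general block of rank
$r$. It finds a binary point whose squared product error exceeds the minimum
over the continuous cube by at most $rR^2/4$. The construction solves the
relaxation, walks in a null space until at most $r$ coordinates are fractional,
and derandomizes independent rounding of those coordinates.

We show that the rule in the opening example already achieves this bound, for
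a single reason: at a minimizer, the derivative in each fractional coordinate
is zero. This fact limits both the cost of a rounding and the number of
roundings that cost anything. The proof never bounds the number of fractional
coordinates in terms of $r$. It follows the dimension spanned by their rows,
which is at most $r$ from the outset.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A one-stage proof.} We obtain the guarantee of \cite{sao} with
  the same constant, for arbitrary targets and clipping offsets, in
  deterministic polynomial time. The whole argument is Lemma~\ref{lem:round}
  and a telescoping sum (Theorem~\ref{thm:main}).
\item \textbf{No solver needed.} As an optional supplement, the same lemma
  shows that one solution of the relaxation, accurate only to $R^2/4$, and at
  most $n+1$ linear systems give the exact bound for $n$ active entries. The
  resulting algorithm is elementary and strongly polynomial
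  (Corollaries~\ref{cor:start} and~\ref{cor:strong}).
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:setting} states the problem, and Section~\ref{sec:dynamic}
proves the theorem. Section~\ref{sec:cost} lowers the computational cost.
Section~\ref{sec:related} credits the earlier ideas, and
Section~\ref{sec:limits} describes what is left open.
Appendix~\ref{app:details} contains routine estimates used only in
Section~\ref{sec:cost}.

\section{Fixed-grid rounding as binary least squares}
\label{sec:setting}

Each of the $n$ active entries of an activation row lies between two adjacent
grid levels. Let $\theta_k\in[0,1]$ be its relative position between them, and
let $v_k\in\R^p$ be the weight row it multiplies, scaled by the grid step.
Clipped entries contribute a fixed product error $g\in\R^p$. Placing the active
entries at positions $z\in\R^n$ gives the \emph{residual} and \emph{loss}
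\[
  e(z)=g+\sum_{k=1}^n(z_k-\theta_k)v_k,
  \qquad
  \Loss(z)=\norm{e(z)}^2 .
\]
The admissible roundings are the points of $\{0,1\}^n$, and $\OPT$ is their
smallest loss. Put
\[
  r=\dim\operatorname{span}\{v_1,\ldots,v_n\},
  \qquad
  R=\max_k\norm{v_k}.
\]
This is the setting of \cite{sao}, where $n$ and $g$ are written $|U|$ and
$g^{\mathrm{fix}}$. We assume $n\ge1$, since otherwise there is nothing to
round. All inequalities hold for real data; running times refer to rational
data encoded in binary.

A coordinate of $x\in[0,1]^n$ is \emph{fractional} if it is neither $0$ nor
$1$. The \emph{face} and the \emph{fractional span} of $x$ are
\begin{align*}
  F(x)&=\{z\in[0,1]^n: z_k=x_k\text{ whenever }x_k\in\{0,1\}\},\\
  S(x)&=\operatorname{span}\{v_k:0<x_k<1\}.
\end{align*}

\paragraph{Running example.}
Let $v_1=v_2=(1,0)$, $v_3=(1,1)$, and $v_4=(0,1)$, with $g=0$ and
$\theta=(0.1,\,0.3,\,0.8,\,0.6)$. Then $r=2$, $R^2=2$, and
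\[
  e(z)=(z_1+z_2+z_3-1.2,\;\;z_3+z_4-1.4).
\]

\section{Dynamic rounding by repeated minimization}
\label{sec:dynamic}

The construction alternates between rounding one coordinate and minimizing
over the remaining fractional ones. We bound the cost of one such round by the
dimension it uses up, and then add over the rounds.

\subsection{The cost of one round}

Call $x\in[0,1]^n$ \emph{stationary} if $e(x)\perp S(x)$. Every minimizer of
$\Loss$ over the cube, or over one of its faces, is stationary: a fractional
coordinate can move in both directions, so the partial derivative
$2\langle e(x),v_k\rangle$ vanishes.

\begin{lemma}[Loss is paid for by dimension]
\label{lem:round}
Let $x$ be stationary, and obtain $y$ by rounding one fractional coordinate
$x_k$ to a nearest integer. If $x'\in F(y)$ is stationary and
$\Loss(x')\le\Loss(y)$, then
\begin{equation}
  \Loss(x')-\Loss(x)\le\frac{R^2}{4}\bigl(\dim S(x)-\dim S(x')\bigr).
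  \label{eq:round}
\end{equation}
\end{lemma}

\begin{proof}
Only fractional coordinates of $x$ have changed, so $S(x')\subseteq S(x)$ and
$e(x')-e(x)\in S(x)$. If $S(x')=S(x)$, then both residuals are orthogonal to
$S(x)$, so their difference is zero and both sides of \eqref{eq:round} vanish.
Otherwise the dimension falls by at least one, and $e(x)\perp v_k$ gives
\[
  \Loss(x')\le\Loss(y)=\Loss(x)+(y_k-x_k)^2\norm{v_k}^2
  \le\Loss(x)+\frac{R^2}{4}. \qedhere
\]
\end{proof}

\subsection{The additive guarantee}

Only $r$ dimensions are available, so the lemma bounds the total cost. For the
running time we use the same standard fact that \cite{sao} uses for its
relaxation: a minimizer of a rational convex quadratic over a nonempty rational
polytope can be computed exactly in deterministic polynomial time \cite{ktk}.

\begin{theorem}[Dynamic additive approximation]
\label{thm:main}
Start at any minimizer $x^0$ of $\Loss$ over $[0,1]^n$. While the current point
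has a fractional coordinate, round one such coordinate to a nearest integer,
call the result $y$, and move to any minimizer of $\Loss$ over $F(y)$. The
final point $\chi\in\{0,1\}^n$ satisfies
\begin{equation}
  \Loss(\chi)\le\Loss(x^0)+\frac14rR^2\le\OPT+\frac14rR^2 .
  \label{eq:main}
\end{equation}
The procedure can be carried out in deterministic polynomial time.
\end{theorem}

\begin{proof}
Each round fixes a new coordinate, so there are at most $n$ rounds. All the
minimizers are stationary, and summing \eqref{eq:round} gives
$\Loss(\chi)-\Loss(x^0)\le\frac14R^2\dim S(x^0)\le\frac14rR^2$. Also
$\Loss(x^0)\le\OPT$, because $\{0,1\}^n\subset[0,1]^n$. Each minimization is
the original convex quadratic program with some variables set to $0$ or $1$,
so each takes polynomial time.
\end{proof}

Table~\ref{tab:example} traces the running example. The first round keeps the
span and is free. In the second, a complete repair would require $x_3=1.2$. The
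box stops this coordinate at $1$, so the loss rises and the span shrinks.

\begin{table}[ht]
\centering
\begin{tabular}{cllcc}
\toprule
Round & Minimizer $x$ & Residual $e(x)$ & $\dim S(x)$ & $\Loss(x)$\\
\midrule
0 & $(0.1,\,0.3,\,0.8,\,0.6)$ & $(0,\,0)$ & 2 & $0$\\
1 & $(0,\,0.4,\,0.8,\,0.6)$ & $(0,\,0)$ & 2 & $0$\\
2 & $(0,\,0,\,1,\,0.4)$ & $(-0.2,\,0)$ & 1 & $0.04$\\
3 & $(0,\,0,\,1,\,0)$ & $(-0.2,\,-0.4)$ & 0 & $0.20$\\
\bottomrule
\end{tabular}
\caption{One run on the example, always rounding the first fractional
coordinate. The residual changes only when the fractional span shrinks.}
\label{tab:example}
\end{table}

\begin{remark}[Unequal rows and sharpness]
At most $r$ rounds change the loss, and rounding coordinate $k$ costs at most
$\norm{v_k}^2/4$. Thus $rR^2$ may be replaced by the sum of the $r$ largest
squared row norms. The first inequality in \eqref{eq:main} is an equality for
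$r$ orthogonal rows of norm $R$ with $g=0$ and every $\theta_k=1/2$.
\end{remark}

\subsection{Comparing the proof with the two-stage argument}

The shortest earlier argument we know is the classical one that underlies
\cite{sao}. Its first stage replaces $x^0$ by a vertex of the polytope
$\{z\in[0,1]^n:e(z)=e(x^0)\}$. One must show that a vertex has at most $r$
fractional coordinates and that a vertex can be found. Its second stage rounds
those coordinates while controlling their cross terms with the accumulated
error. This takes a variance computation followed by derandomization, or an
equivalent inequality for the better of two endpoints.

The proof above needs no sparsity statement, because it works with any
minimizer, however many coordinates are fractional. It needs no averaging or
comparison of endpoint losses, because the cross term is zero. It also needs no
estimate on the growth of numbers, because only zeros and ones pass from one
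program to the next. The one remaining ingredient is minimization over a box,
with which the earlier proof also begins.

The omitted work has not moved into the solver. Inequality \eqref{eq:main} uses
only the existence of minimizers, which follows from compactness. The next
section removes the solver from the running-time claim as well.

\section{Complexity of the construction}
\label{sec:cost}

Theorem~\ref{thm:main} solves up to $n+1$ quadratic programs, whereas
\cite{sao} solves one and allows other starting points. Lemma~\ref{lem:round}
asks only for a stationary point of no greater loss, and such a point is easier
to find than a minimizer.

\subsection{Rounding from an arbitrary start}

The usual inner loop of an active-set method \cite{lawson,wolfe} reaches
stationarity by linear algebra.

\begin{lemma}[Reaching a stationary point]
\label{lem:settle}
From any $y\in[0,1]^n$, a stationary $x'\in F(y)$ with $\Loss(x')\le\Loss(y)$
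can be found by solving a sequence of linear systems. Each system but the last
makes a new coordinate integral.
\end{lemma}

\begin{proof}
Solve the normal equations for a minimizer $w$ of $\Loss$ over the affine hull
of $F(y)$. If $w$ lies in the cube, it minimizes $\Loss$ over $F(y)$; return it.
Otherwise replace $y$ by the last point of the segment from $y$ to $w$ that lies
in the cube, and repeat. This move stays in $F(y)$, makes a new coordinate
integral, and by convexity does not increase the loss.
\end{proof}

\begin{corollary}[Arbitrary start]
\label{cor:start}
From any $z\in[0,1]^n$, at most $n+1$ linear systems suffice to find
$\chi\in\{0,1\}^n$ with
\[
  \Loss(\chi)\le
  \max\Bigl\{\Loss(x^0),\;\Loss(z)-\frac{R^2}{4}\Bigr\}+\frac14rR^2
  \le\Loss(z)+\frac14rR^2 .
\]
For rational $z$, the procedure takes deterministic polynomial time.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:settle} to $z$, obtaining $x$, and use it again after each
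rounding in place of exact minimization. Summing \eqref{eq:round} gives
$\Loss(\chi)\le\Loss(x)+\frac14R^2\dim S(x)$. If $\dim S(x)=r$, then $e(x)$ is
orthogonal to every row. The gradient of the convex function $\Loss$ then
vanishes at $x$, so $\Loss(x)=\Loss(x^0)$. Otherwise $\dim S(x)\le r-1$, and we
use $\Loss(x)\le\Loss(z)$.

Every linear system except the very last is followed by a boundary move or a
rounding, and either one fixes a new coordinate. Hence there are at most $n+1$
systems. Appendix~\ref{app:details} bounds the sizes of the numbers.
\end{proof}

Taking $z=\theta$ gives the target-start bound $\norm{g}^2+rR^2/4$ of
\cite{sao}. An $\eta$-accurate solution of the relaxation adds at most $\eta$
to \eqref{eq:main}, as it does there. In fact it adds nothing when
$\eta\le R^2/4$.

\subsection{The exact bound without a solver}

Accuracy $R^2/4$ is coarse enough for a first-order method.

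\begin{corollary}[Strongly polynomial rounding]
\label{cor:strong}
A binary point satisfying \eqref{eq:main} can be computed deterministically
with $O(n^3(n+p))$ arithmetic operations and comparisons, on numbers of
polynomial bit length.
\end{corollary}

\begin{proof}
After $16n^2$ Frank--Wolfe steps, each costing $O(np)$ operations, we have a
point $z\in[0,1]^n$ with $\Loss(z)\le\Loss(x^0)+R^2/4$; the calculation is in
Appendix~\ref{app:details}. Apply Corollary~\ref{cor:start}. Each of its linear
systems can be formed and solved in $O(n^2(n+p))$ operations.
\end{proof}

\section{Related work}
\label{sec:related}

The inequality is known, and rounding followed by re-optimization is a familiar
idea. What we contribute is the analysis in Lemma~\ref{lem:round} and its
consequences. We are not aware of an earlier proof of the bound by this route.

\paragraph{Reducing first and rounding second.}
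For $g=0$, the existence of a point satisfying \eqref{eq:main} is the
Shapley--Folkman theorem for a sum of segments \cite{starr}; Cassels gave the
probabilistic proof of that theorem \cite{cassels}. In vector balancing the
bound goes back to Sevast'yanov, B\'ar\'any, Spencer, and Beck
\cite{barany,spencer,beck}; Ambrus and Bozzai recount the history
\cite{ambrus}. Recent treatments keep the two stages, finishing with random
choices \cite{ambrus,kominers} or greedy ones \cite{hollom}. The geometric
proof in \cite{barany}, as we recall it, reduces to a parallelotope and then
descends through its faces using the Pythagorean theorem. Our proof shares that
descent but omits the reduction.

\paragraph{Compensating each rounding error.}
Alternating rounding with re-optimization is called \emph{diving} in integer
programming \cite{berthold}. With unconstrained least-squares updates, it is
the rule behind Babai's nearest-plane method \cite{babai} and GPTQ \cite{gptq}.
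Their errors split into orthogonal Gram--Schmidt components. Zhang, Zhang,
Colbert, and Saab derive the exact identity for GPTQ and error bounds for
unbounded or sufficiently large alphabets \cite{zhang}. Unconstrained updates
can leave $[0,1]$, which is why \cite{sao} sets the nearest-plane guarantee
apart from its own. Theorem~\ref{thm:main} shows that the orthogonality
survives the box when coordinates that reach an endpoint stay there.

\paragraph{Following a decreasing chain of spans.}
The closest precedent for our accounting is the Gram--Schmidt walk of Bansal,
Dadush, Garg, and Lovett \cite[Lemmas~3.4 and~3.7]{gsw}. They follow the spans
of the unfixed vectors and show that different phases of a random walk move in
mutually orthogonal subspaces. Lemma~\ref{lem:round} is a deterministic
Euclidean counterpart, in which an optimality condition replaces the analysis
of the walk. It does not give their sub-Gaussian conclusion.

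\paragraph{Solving the relaxation coarsely.}
The Frank--Wolfe estimate in the appendix is standard \cite{fw,jaggi}.
Dubois-Taine and d'Aspremont have combined that method with Shapley--Folkman
rounding for separable nonconvex problems \cite{dubois}.

\section{Limitations and open problems}
\label{sec:limits}

\paragraph{Scope of the result.}
The theorem in \cite{sao} is worded for that paper's own procedure. We prove
the same guarantee for a different procedure, which may return a different
binary point. The heavy-row enumeration and the static column bound of
\cite{sao} use only the guarantee, so they apply to ours as well. We have run
no experiments and make no claim about practical speed or floating-point
stability.

\paragraph{Keeping coordinates fixed.}
The inclusion $S(x')\subseteq S(x)$ holds because every integral coordinate
stays fixed, including those that the minimization placed at an endpoint.

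\begin{openproblem}[Releasing unrounded coordinates]
Does \eqref{eq:main} still hold if each minimization fixes only the coordinates
that were explicitly rounded?
\end{openproblem}

\section{Conclusion}

The rank-dependent rounding bound follows from the first-order condition for
least squares. That condition limits the cost of a round to $R^2/4$ and makes
the round free unless the fractional span shrinks. A block of rank $r$
therefore pays at most $r$ times.

\appendix
\section{Algorithmic details for Section~\ref{sec:cost}}
\label{app:details}

Neither estimate below is needed for Theorem~\ref{thm:main}.

\paragraph{Bit length in Corollary~\ref{cor:start}.}
Gaussian elimination solves a consistent rational system of order at most $n$
in $O(n^3)$ operations on numbers of polynomial bit length \cite{edmonds}. The
normal equations in Lemma~\ref{lem:settle} depend only on the input and on which
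coordinates are fixed at $0$ or $1$. Thus one polynomial in the input size
bounds the bit length of every $w$.

Write $y=a/q$ and $w=b/m$ with integer vectors $a,b$ and nonzero integers
$q,m$. If the boundary move stops when a fractional coordinate $k$ reaches
$c\in\{0,1\}$, the new point is
\[
  w+\frac{c-w_k}{y_k-w_k}(y-w)
  =\frac{u_kb+(cm-b_k)u}{mu_k},
  \qquad u=ma-qb .
\]
Its numerator and denominator are linear in $(a,q)$, with integer coefficients
of polynomial bit length. Each move therefore adds at most a fixed polynomial
number of bits, and there are at most $n$ moves. A rounding only replaces $a_k$
by $0$ or $q$.

\paragraph{The coarse start in Corollary~\ref{cor:strong}.}
Put $z^0=0$. Given $z^t$, define $s^t\in\{0,1\}^n$ by setting $s^t_k=1$ exactly
when $\langle e(z^t),v_k\rangle<0$, and let
\[
  z^{t+1}=z^t+\gamma_t(s^t-z^t),
  \qquad \gamma_t=\frac{2}{t+2},
  \qquad h_t=\Loss(z^t)-\Loss(x^0).
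\]
The point $s^t$ minimizes $\langle\nabla\Loss(z^t),\cdot\rangle$ over the cube,
so convexity gives
\[
  \langle\nabla\Loss(z^t),s^t-z^t\rangle
  \le\langle\nabla\Loss(z^t),x^0-z^t\rangle\le-h_t .
\]
Since $\norm{e(s^t)-e(z^t)}\le nR$, expanding the square yields
$h_{t+1}\le(1-\gamma_t)h_t+\gamma_t^2n^2R^2$. Hence
\[
  (t+1)(t+2)h_{t+1}\le t(t+1)h_t+4n^2R^2 .
\]
Summing over $0\le t<T$ gives $h_T\le4n^2R^2/(T+1)$, which is at most $R^2/4$
for $T=16n^2$. Finally,
$(t+1)(t+2)z^{t+1}=t(t+1)z^t+2(t+1)s^t$. By induction $t(t+1)z^t$ is an integer
vector, so every coordinate of every iterate has $O(\log(n+1))$ bits.

\end{document}
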